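\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{defi}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem*{nonteo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{exa}{Example}
\newcommand{\B}{\boldsymbol}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\title{\bf When Is Fuzzy Classification Aggregation Linear?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classification aggregation under an arbitrary constraint: a set of feasible crisp classifications of finitely many objects is given, and the fuzzy classifications are their convex combinations.
For $n\geq 2$ individuals, we prove that Independence and Zero Unanimity characterize the Weighted Arithmetic Means if, and only if, the constraint admits none of four types of small aggregation schemes.
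With two categories the condition is explicit: the constraint must be path-connected, and splitting every disputed object in half must sometimes be infeasible.
This identifies exactly the finite agendas on which independence and consensus preservation force linear opinion pooling.
For two categories, we also identify the constraints under which Independence, Unanimity, and Continuity characterize the Weighted Arithmetic Means.

\noindent{\it Keywords}: Classification Aggregation; Weighted Arithmetic Mean; Opinion Pooling; Agenda Characterization.

\noindent{\it JEL Classification}: D71.
\end{abstract}

\section{Introduction}

\citet{maniquet2016} showed that a group cannot classify objects one at a time into three or more categories, respect unanimous opinions, and leave no category empty, unless it follows a dictator.
\citet{fioravanti2024} found a way out by letting objects belong to categories in degrees, and asking only that the degrees in each category add up to at least one.
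With three or more objects, he characterizes the Weighted Arithmetic Means (WAMs) by Independence, Zero Unanimity, and Optimality.
The last axiom says that a category total on which everybody agrees is preserved, and it brings the problem within reach of the allocation theorems of \citet{aczel1980} and \citet{aczel1984}.
Other work on the surjectivity constraint treats a stronger fuzzy version of it \citep{alcantud2019}, infinite populations \citep{meng2025}, quantitative impossibility \citep{filmus2026}, and multiple memberships \citep{fks2026}.

Surjectivity is only one of the constraints that a group may face.
A department may need at least three workers, two workers may be unable to share a shift, or the objects may be logically related propositions, to be classified as true or false.
In the crisp setting, it is known exactly which constraints force a dictatorship \citep{nehring2010,dokow2010,szegedy2015,kirousis2019}.
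Fioravanti's fuzzy classifications are the convex combinations of the surjective ones, and any other constraint can be relaxed in the same way.
The WAMs are then always available.
This raises the fuzzy counterpart of the crisp question: under which constraints are they the only way out?

Partial answers exist in two neighbouring literatures.
For random rankings, \citet{barbera1978} show that the power of coalitions is subadditive, and \citet{mclennan1980} shows that it is additive once there are six alternatives.
The closest work is that of \citet{dietrich2017} on probabilistic opinion pooling, which for finite agendas is our problem with two categories.
They ask when independence and consensus preservation force linear pooling.
They show that path-connectedness of the agenda is necessary, and that it is sufficient if the agenda also contains a partition into at least three events.
The partition is not necessary, and to our knowledge no exact condition has been given.

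We answer the question for every constraint, any number of categories, and any $n\geq2$, without assuming Optimality.
Theorem~\ref{main} shows that an independent and zero unanimous aggregator other than a WAM exists exactly when one of four small aggregation schemes is feasible.
Two of them are crisp, and they already appear in the theorem of \citet{kirousis2019}.
The other two have fuzzy outcomes.
None of the four can be omitted.

With two categories, a single rule decides the matter on path-connected domains.
The \emph{Indifference Rule} gives degree $\frac12$ to both categories unless everybody places the object entirely in the same one.
Theorem~\ref{two} shows that either this rule is feasible, or only the WAMs are.
This closes the gap left by Dietrich and List for finite agendas, and it gives a short proof of McLennan's additivity result.

Finally, Zero Unanimity, Unanimity, and Fuzzy Consensus all lead to the same rules in \citet{fioravanti2024}, but they do not do so in general.
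For two categories and continuous aggregators, Theorem~\ref{unan} gives the exact condition for the two stronger axioms.
Here the WAMs are the only rules unless a non-dictatorial rule built from minima, maxima, and individual reports is feasible, or the fuzzy classifications are described by logical clauses alone.

Section~\ref{basic} sets up the model.
Section~\ref{results} proves the three theorems, applies them, and checks that the four conditions of Theorem~\ref{main} are independent.
Section~\ref{remarks} discusses what remains open.

\section{Basic Notions and Axioms}\label{basic}

There are $n\geq2$ individuals, forming a set $N$, a set $X$ of $m$ objects, and a set $P$ of $p\geq2$ categories.
A \emph{domain} is a nonempty set $D$ of mappings $d:X\to P$, the feasible \emph{crisp classifications}.
We write $P_x=\{d(x):d\in D\}$ and assume throughout that $|P_x|\geq2$ for every $x$, since other objects can be discarded.

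Let $\Delta(P)$ be the set of probability vectors on $P$, and identify a category $t$ with the unit vector $\delta_t$.
The set of \emph{fuzzy classifications} is the convex hull
$$\C=\operatorname{conv}(D)\subseteq\Delta(P)^X,$$
and $c(x)_t$ is the degree to which $x$ belongs to $t$.
If objects are workers and categories are tasks, $\C$ consists of the time shares that can be achieved by alternating between feasible assignments.
If $D$ is the set of surjections, the integrality of transportation polytopes gives $\C=\{c\in\Delta(P)^X:\sum_xc(x)_t\geq1\text{ for all }t\}$, which is the setting of \citet{fioravanti2024}.

A \emph{fuzzy classification aggregation function} (FCAF) is a mapping $\alpha:\C^N\to\C$.
It is a \emph{Weighted Arithmetic Mean} if $\alpha(\B c)=\sum_iw_ic_i$ for fixed weights $w_i\geq0$ that add up to one.
The next four axioms are those of \citet{fioravanti2024}.
They apply to all profiles, objects, and categories.

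\begin{defi}[Independence]
If $c_i(x)=c_i'(x)$ for every $i$, then $\alpha(\B c)(x)=\alpha(\B c')(x)$.
\end{defi}

\begin{defi}[Zero Unanimity]
If $c_i(x)_t=0$ for every $i$, then $\alpha(\B c)(x)_t=0$.
\end{defi}

\begin{defi}[Unanimity]
If $c_i(x)_t=r$ for every $i$, then $\alpha(\B c)(x)_t=r$.
\end{defi}

\begin{defi}[Fuzzy Consensus]
The degree $\alpha(\B c)(x)_t$ lies between $\min_ic_i(x)_t$ and $\max_ic_i(x)_t$.
\end{defi}

The last three are listed in increasing order of strength.
\emph{Continuity} simply means that the mapping $\alpha$ is continuous.
Every WAM satisfies all five axioms.
We call an FCAF \emph{admissible} if it satisfies Independence and Zero Unanimity.

An FCAF is an infinite object.
Our conditions refer to finite ones, which take only crisp inputs.

\begin{defi}[Scheme]
A $k$-scheme is a family of mappings $g_x:P_x^k\to\Delta(P_x)$, for $x\in X$, such that $g_x(t_1,\ldots,t_k)$ is supported on $\{t_1,\ldots,t_k\}$, and
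$$g(d_1,\ldots,d_k):=\big(g_x(d_1(x),\ldots,d_k(x))\big)_{x\in X}\in\C\quad\text{for all }d_1,\ldots,d_k\in D.$$
\end{defi}

A scheme is \emph{linear} if $g_x(\B t)=\sum_iw_i\delta_{t_i}$ for weights that depend on neither $x$ nor $\B t$, and \emph{dictatorial} if in addition some $w_i=1$.
It is \emph{crisp} if all its values are unit vectors, in which case its outcomes lie in $D$.
We single out three further types.
\begin{itemize}
\item A \emph{majority scheme} is a $3$-scheme that returns $\delta_s$ whenever two arguments equal $s$.
\item An \emph{even-split scheme} is a $3$-scheme that returns $\frac12\delta_s+\frac12\delta_t$ whenever the set of its arguments is $\{s,t\}$.
\item A \emph{hidden scheme} is a $k$-scheme, with $3\leq k\leq p$, that returns $\frac1k\sum_i\delta_{t_i}$ whenever two arguments coincide, but not at all inputs.
\end{itemize}

The \emph{Indifference Rule} divides each object equally among the categories to which somebody gives it a positive degree.
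Its outcome need not belong to $\C$.

\begin{exa}
Let $m=n=3$ and $p=2$, and let individual $i$ place only the object $x_i$ in category $1$.
The arithmetic mean gives every object the degrees $(\frac13,\frac23)$, and the Indifference Rule gives $(\frac12,\frac12)$.
Both outcomes are feasible if $D$ is the set of surjections.
Only the first is feasible if category $1$ must receive exactly one object.
\end{exa}

\section{Results}\label{results}

In our terminology, the crisp problem has the following solution.
We quote it for comparison and do not use it.

\begin{nonteo}{\em\citep{kirousis2019}}
A domain has a non-dictatorial crisp scheme if, and only if, it has a non-dictatorial crisp $2$-scheme, a crisp majority scheme, or a crisp $3$-scheme that follows the dissenter whenever exactly two arguments coincide.
\end{nonteo}

Our main result is its fuzzy counterpart.

\begin{teo}\label{main}
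Let $D$ be any domain and $n\geq2$.
The WAMs are the only FCAFs that satisfy Independence and Zero Unanimity if, and only if, $D$ has none of the following:
\begin{enumerate}
\item[(a)] a non-dictatorial crisp $2$-scheme;
\item[(b)] a crisp majority scheme;
\item[(c)] an even-split scheme;
\item[(d)] a hidden scheme.
\end{enumerate}
\end{teo}

The idea is to compose an aggregator with itself until a small departure from linearity becomes an extreme one.
Amplification by composition is familiar from \citet{moore1956}, and the choice of a counterexample with the fewest arguments is standard in clone theory \citep{rosenberg1986}.

Two observations make composition possible.
First, every scheme $g$ extends to an admissible FCAF for $k$ individuals:
$$\hat g(c_1,\ldots,c_k)(x)=\sum_{\B t\in P_x^k}c_1(x)_{t_1}\cdots c_k(x)_{t_k}\,g_x(\B t).$$
The outcome lies in $\C$, because it is the expectation of $g(d_1,\ldots,d_k)$ for independent random $d_i\in D$ with means $c_i$.
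Second, compositions and convex combinations of admissible FCAFs are admissible, and their restrictions to crisp profiles are schemes.
We also use that the set of $k$-schemes is compact, and that a bounded solution of Cauchy's equation on $[0,1]^n$, or near $0\in\mathbb R^n$, is linear there \citep{aczel1966}.

\begin{proof}[Proof of Theorem~\ref{main}]
We start with a computation.
Suppose that a $3$-scheme $g$ gives degree $a$ to the dissenter's category whenever exactly two arguments coincide.
If $c(x)$ has degrees $r$ and $1-r$ in two categories, then $c\mapsto\hat g(c,c,c)$ changes $r$ into
\begin{equation}\label{cubic}
r+(3a-1)\,r(1-r)(1-2r).
\end{equation}

\emph{Only if.}
It suffices to find an admissible FCAF for one or two individuals that is not a WAM, since the remaining individuals can be ignored.
If $g$ is of type (a), take $\hat g$.
If $g$ is of type (b) or (c), take $\hat g(c,c,c)$, which is not the identity by~\eqref{cubic}.

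Let $g$ be of type (d), and write $g_x(\B t)=\frac1k\sum_i\delta_{t_i}+h_x(\B t)$.
Permuting the arguments, we may assume that $\eta_x(\B t):=h_x(\B t)_{t_1}$ is nonzero for some $x$ and $\B t$.
Consider the scheme $g'(d_1,\ldots,d_k)=\hat g(g(d_1,\ldots,d_k),d_2,\ldots,d_k)$.
Since $h_x$ vanishes when two arguments coincide,
\begin{align*}
g'_x(\B t)&=\tfrac1k\big(g_x(\B t)+\delta_{t_2}+\cdots+\delta_{t_k}\big)+g_x(\B t)_{t_1}h_x(\B t)\\
&=(\text{a linear scheme})+\big(\tfrac2k+\eta_x(\B t)\big)h_x(\B t).
\end{align*}
Suppose that $\hat g(c_1,c_2,\ldots,c_2)$ and $\hat g'(c_1,c_2,\ldots,c_2)$ are both WAMs.
As $k\geq3$, the terms involving $h$ vanish on crisp profiles.
A WAM is determined by those profiles, so these terms vanish on all profiles.
Take $c_1(x)=\delta_{t_1}$ and $c_2(x)$ uniform on $P_x$.
Then both $h_x(\B t)$ and $\eta_x(\B t)h_x(\B t)$ sum to zero over $t_2,\ldots,t_k$.
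Coordinate $t_1$ of the second sum is $\sum\eta_x(\B t)^2$.
As $x$ and $t_1$ are arbitrary, $\eta=0$, a contradiction.

\medskip
\emph{If.}
Assume that $D$ has no scheme of the four types.

\emph{Step 1: every $2$-scheme $g$ is linear.}
For $s\neq t$, put $w_x(s,t)=g_x(s,t)_s$ and $\gamma_x(s,t)=w_x(s,t)-w_x(t,s)$.
If $c(x)$ is supported on $\{s,t\}$, then $T(c)=\hat g(c,c)$ changes the degree $r$ of $s$ into $r+\gamma_x(s,t)r(1-r)$.
Hence
$$\lim_{\varepsilon\downarrow0}\ \lim_{j\to\infty}T^j\big((1-\varepsilon)d_1+\varepsilon d_2\big)$$
is a crisp $2$-scheme.
At $(s,t)$ it selects $s$ if $\gamma_x(s,t)\geq0$, and $t$ otherwise.
If some $\gamma_x(s,t)$ were positive, it would select $s$ at both $(s,t)$ and $(t,s)$, and so be of type (a).
Therefore $\gamma=0$.

It follows that, on vectors $y,y'$ supported on $\{s,t\}$, the rule $\hat g$ acts at $x$ as $wy+(1-w)y'$, where $w=w_x(s,t)$.
Define $G_0(c_0)=c_0$ and
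$$G_j(c_0,\ldots,c_j)=\hat g\big(G_{j-1}(c_1,\ldots,c_j),\,G_{j-1}(c_0,\ldots,c_{j-1})\big).$$
On such vectors, $G_j$ is the mean that gives $c_i$ the weight $\binom jiw^i(1-w)^{j-i}$.
Suppose that the numbers $w_x(s,t)$ are not all equal, and choose $\theta$ between two of them and different from all of them.
Set $c_i=d_1$ for $i>\theta j$, and $c_i=d_2$ otherwise.
By the law of large numbers, the resulting $2$-schemes converge to one that follows $d_1$ where $w>\theta$ and $d_2$ where $w<\theta$.
That scheme is of type (a).
So $w$ is constant and $g$ is linear.

\emph{Step 2: the power of coalitions is additive.}
Let $g$ be a $k$-scheme and $S\subseteq\{1,\ldots,k\}$.
Merging the arguments in $S$, and those outside $S$, gives a $2$-scheme.
By Step 1 it is linear, with weights $v(S)$ and $v(S^c)=1-v(S)$.

Given a partition into three possibly empty blocks $S_1,S_2,S_3$, merge each block and average over the six orders of the arguments.
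The resulting $3$-scheme gives a dissenter the degree $a=\frac13(v(S_1)+v(S_2)+v(S_3))$.
Let $T(c)$ be the value of its extension at $(c,c,c)$, and let $g^*$ be a limit point of the $3$-schemes $T^j(\frac13(d_1+d_2+d_3))$.
By~\eqref{cubic}, $T$ multiplies $r-\frac12$ by $1-2(3a-1)r(1-r)$.
If $a>\frac13$, every $r\in(0,1)$ therefore converges monotonically to $\frac12$, and $g^*$ is of type (c).

If $a<\frac13$, every $r>\frac12$ converges to $1$, and $g^*$ is a majority scheme.
We show that a crisp one then exists.
Choose a majority scheme $\mu$ for which $\mu_x(\B t)$ is a unit vector at as many pairs $(x,\B t)$ as possible, and put $U(c)=\hat\mu(c,c,c)$.
If $c(x)_s=r$, then $U(c)(x)_s\geq3r^2-2r^3$, however many categories are in use.
So $U^j(c)(x)\to\delta_s$ whenever $r>\frac12$.
Suppose that some $\mu_x(\B t)$ is not a unit vector, and pick $i$ with $\mu_x(\B t)_{t_i}\geq\frac13$.
The scheme $\mu'=\frac23\mu(d_1,d_2,d_3)+\frac13d_i$ gives $t_i$ a degree of at least $\frac59$ at $(x,\B t)$.
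Wherever $\mu$ selects a single category, $\mu'$ gives it a degree of at least $\frac23$.
A limit point of $U^j\circ\mu'$ is thus a majority scheme with more unit vectors than $\mu$, which is impossible.
Hence $\mu$ is of type (b).

We conclude that $a=\frac13$, that is, $v(S_1)+v(S_2)=v(S_1\cup S_2)$.

\emph{Step 3: every scheme is linear.}
Otherwise, take a nonlinear scheme $g$ with the least number $k\geq3$ of arguments, and let $w_i=v(\{i\})$.
Merging two arguments gives a linear scheme, whose weights are determined by $v$.
By Step 2, $g_x(\B t)=\sum_iw_i\delta_{t_i}$ whenever two arguments coincide.
This equality must fail at some tuple of distinct categories, so $k\leq p$.
The convex combination $\frac1kg+\sum_i\frac{1-w_i}{k}d_i$ is then of type (d).

\emph{Step 4: every admissible $\alpha$ is a WAM.}
Let $u^1,\ldots,u^k\in[0,1]^N$ add up to $\one=(1,\ldots,1)$.
Applying $\alpha$ to the profile $c_i=\sum_ju^j_id_j$ defines a $k$-scheme, which is linear by Step 3.
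Let $W(u)$ be the first weight of the $2$-scheme obtained from $(u,\one-u)$.
Merging all arguments but one shows that the weights of the $k$-scheme are $W(u^1),\ldots,W(u^k)$.
These add up to one, so the cases $k=2,3$ give $W(u+u')=W(u)+W(u')$ whenever $u+u'\leq\one$.
Since $0\leq W\leq1$ and $W(\one)=1$, we have $W(u)=\sum_iw_iu_i$ for some weights $w_i$.

Now take any profile $\B c$ and any object $x$, with $P_x=\{t_1,\ldots,t_k\}$.
Choose $d_j$ with $d_j(x)=t_j$, and let $u^j_i=c_i(x)_{t_j}$.
By Independence, $\alpha(\B c)(x)_{t_j}=W(u^j)=\sum_iw_ic_i(x)_{t_j}$.
\end{proof}

The proof also shows that the subadditivity found by \citet{barbera1978} for rankings holds on every domain with a crisp impossibility.

\begin{coro}
Suppose that every crisp scheme of $D$ is dictatorial, and let $\alpha$ be admissible.
There is a single function $W:[0,1]^N\to[0,1]$ such that $\alpha(\B c)(x)_s=W\big((c_i(x)_s)_{i\in N}\big)$ whenever all the $c_i(x)$ are supported on a pair $\{s,t\}\subseteq P_x$.
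It satisfies $W(\one-u)=1-W(u)$, and $W(u+u')\leq W(u)+W(u')$ whenever $u+u'\leq\one$.
\end{coro}

\begin{proof}
Step 1 uses only the absence of (a), and it suffices to define $W$ as in Step 4.
In the absence of (b), Step 2 gives $W(u)+W(u')+W(\one-u-u')\geq1$.
\end{proof}

As a first illustration we return to surjections, for which the following is known.

\begin{nonteo}{\em\citep{maniquet2016}}
If $m\geq p\geq3$ and $D$ is the set of surjections, every crisp scheme is dictatorial.
\end{nonteo}

\begin{coro}\label{surj}
If $m\geq p\geq3$ and $D$ is the set of surjections, Independence and Zero Unanimity characterize the WAMs, without Optimality.
\end{coro}

\begin{proof}
Only (c) and (d) remain to be excluded.
Take distinct objects $x,x'$ and distinct categories $t_1,\ldots,t_k$, with $k\geq3$.
Let $d_1$ send $(x,x')$ to $(t_1,t_2)$, and let $d_i$ send it to $(t_i,t_1)$ for $i\geq2$.
Complete each $d_i$ to a surjection that sends no other object to $t_1$.
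The constraint on category $t_1$ gives
$$g_x(t_1,\ldots,t_k)_{t_1}\geq1-g_{x'}(t_2,t_1,\ldots,t_1)_{t_1}.$$
The same argument applies in every position.
An even-split scheme would thus give at least $\frac12$ to each of three categories.
A hidden scheme would give at least $\frac1k$ to each of $k$ categories, and so would equal the mean everywhere.
\end{proof}

\subsection{Two Categories}

In this subsection and the next, $p=2$.
A \emph{literal} is a pair $\ell=(x,t)$.
Its negation $\neg\ell$ pairs $x$ with the other category, and we write $c_\ell=c(x)_t$, so that $c_{\neg\ell}=1-c_\ell$.
A \emph{clause} is a set $L$ of literals, on distinct objects, such that $\sum_{\ell\in L}d_\ell\geq1$ for every $d\in D$.

Draw an arc $\ell\to\neg\ell'$ whenever $\ell$ and $\ell'$ are distinct members of an inclusion-minimal clause.
The domain is \emph{path-connected} if this directed graph on the literals is strongly connected.
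This is the total blockedness of \citet{nehring2010}.

The \emph{centre} of a nonempty set $E\subseteq D$ agrees with $E$ at the objects where all members of $E$ agree, and equals $(\frac12,\frac12)$ at the others.
The domain is \emph{balanced} if every centre belongs to $\C$.
Equivalently, the Indifference Rule is an FCAF.

\begin{teo}\label{two}
Let $p=2$ and $n\geq2$.
The WAMs are the only FCAFs that satisfy Independence and Zero Unanimity if, and only if, $D$ is path-connected and not balanced.
Moreover, $D$ is balanced as soon as $\C$ contains the centre of every nonempty subset of $D$ with at most three elements.
\end{teo}

\begin{proof}
We go through the four types in Theorem~\ref{main}.
Type (d) requires $p\geq3$.
Fixing one argument of a crisp majority scheme gives, when $p=2$, a symmetric crisp $2$-scheme.
So (b) implies (a).

It is known that (a) is equivalent to the failure of path-connectedness \citep{dokow2010,kirousis2019}, and we recall why.
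A candidate crisp $2$-scheme is described by the set $B$ of literals that are rejected when only individual $1$ supports them.
It is infeasible exactly when some outcome violates a minimal clause $L$.
This requires distinct $\ell,\ell'\in L$, supported by individuals $1$ and $2$ respectively, with $\ell\in B$ and $\neg\ell'\notin B$.
Conversely, such a pair produces a violation, since each member of a minimal clause is its only true literal in some $d\in D$.
So crisp $2$-schemes correspond to the sets $B$ that are closed under arcs.
The dictatorships correspond to the empty set and the set of all literals.

Finally, (c) says that the centres of sets with at most three elements are feasible.
In that case, iterating~\eqref{cubic} with $a=\frac12$ sends every degree in $(0,1)$ to $\frac12$, and fixes $0$ and $1$.
Starting at the average of any $E\subseteq D$, the iterates stay in $\C$ and converge to the centre of $E$.
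So (c) is equivalent to balancedness.
\end{proof}

To read Theorem~\ref{two} as a result on opinion pooling, take a finite agenda of contingent events that is closed under complements.
The objects are the complementary pairs, and $D$ is the set of consistent truth assignments.
Then $\C$ is the set of coherent probability assignments, and Zero Unanimity is the consensus preservation of \citet{dietrich2017}.
Their sufficient condition is a special case of ours, because three disjoint events cannot all have probability $\frac12$.

Call $D$ \emph{clausal} if $\C$ consists of all $c\in\Delta(P)^X$ such that $\sum_{\ell\in L}c_\ell\geq1$ for every clause $L$.\footnote{In polyhedral combinatorics, this says that the clauses form an ideal $0,\pm1$ matrix; see \citet{cornuejols2001}.}
A clausal domain is balanced.
Indeed, given $E$, a clause contains either a literal that is true throughout $E$, or two literals that are each true somewhere in $E$.

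\begin{coro}\label{quota}
Let $p=2$ and $m\geq3$, and let $D$ require at least $q_t\geq1$ objects in category $t$, for integers with $q_1+q_2\leq m$.
Independence and Zero Unanimity characterize the WAMs if, and only if, $\max\{q_1,q_2\}\geq2$.
\end{coro}

\begin{proof}
Any $m-q_t+1\geq2$ literals of category $t$ form a minimal clause.
So there is an arc $(x,t)\to\neg(x',t)$ for all $x\neq x'$, and $D$ is path-connected because $m\geq3$.
If $q_1=q_2=1$, then $D$ is clausal, hence balanced.
If $q_t\geq2$, fix $q_t+1$ objects, and let $E$ consist of the classifications that place $q_t$ of them, and no others, in $t$.
The centre of $E$ gives $t$ the total $(q_t+1)/2<q_t$.
\end{proof}

Thus Optimality is needed in the main theorem of \citet{fioravanti2024} precisely when $p=2$.

\begin{exa}
Let $D$ be the set of linear orders on at least six alternatives, the objects being the pairs of alternatives.
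By Arrow's theorem $D$ has no scheme of type (a), so it is path-connected.
Let $E$ contain the orders that rank $a_i$ above $b_j$ for all $i\neq j$ in $\{1,2,3\}$.
Each of the three events ``$b_i$ is above $a_i$'' holds in some member of $E$, but no two hold together.
A mixture of orders equal to the centre of $E$ would be supported on $E$ and give each event probability $\frac12$.
So $D$ is not balanced, and we recover the additivity result of \citet{mclennan1980}.
\end{exa}

\subsection{Unanimity and Fuzzy Consensus}

The Indifference Rule violates Unanimity, so the stronger axioms call for a different condition.
It depends on the inequalities that describe $\C$.
Consider an inequality
$$\sum_{\ell\in L}a_\ell c_\ell\geq b$$
that holds on $\C$, where $L$ consists of at least two literals on distinct objects, and every $a_\ell$ is positive.
Let $F\subseteq[0,1]^L$ be the set of vectors $(c_\ell)_{\ell\in L}$ for which $c\in\C$ attains equality.
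This is a polytope with $0/1$ vertices.
The inequality is \emph{elementary} if $F$ has dimension $|L|-1$.

Draw an arc $\ell\to\neg\ell'$ whenever $\ell$ and $\ell'$ are distinct literals of an elementary inequality.
The domain is \emph{linked} if this graph is strongly connected.
Minimal clauses give elementary inequalities, so every path-connected domain is linked.

\begin{teo}\label{unan}
Let $p=2$ and $n\geq2$.
The WAMs are the only FCAFs that satisfy Independence, Unanimity, and Continuity if, and only if, $D$ is linked and not clausal.
The same holds with Fuzzy Consensus in place of Unanimity.
\end{teo}

We need some geometry first.
For an elementary inequality, $F$ spans the hyperplane $\sum a_\ell z_\ell=b$, on which any $|L|-1$ coordinates vary freely.
Hence the relative interior $F^\circ$ projects onto $(0,1)$ in each coordinate.
If $|L|=2$, then $F$ is the segment $z_\ell+z_{\ell'}=1$.
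If $|L|\geq3$, the projection of $F$ on any two coordinates is the unit square or a triangle formed by three of its corners.

\begin{lem}\label{describe}
A point of $\Delta(P)^X$ that satisfies all elementary inequalities belongs to $\C$.
\end{lem}

\begin{proof}
A point outside $\C$ violates some valid inequality.
We can write this inequality with nonnegative coefficients on a set $K$ containing one literal for each object.
The valid pairs $(a,b)\in\mathbb R_+^K\times\mathbb R$ form a pointed polyhedral cone, so the point violates an extreme ray of that cone.
Let $L$ be the support of its vector $a$.
Then $|L|\geq2$, since every literal takes both values on $D$.
By extremality, the vectors $((d_\ell)_{\ell\in L},1)$, for the $d\in D$ that attain equality, have rank $|L|$.
So the inequality is elementary.
\end{proof}

A \emph{trap} is a nonempty set $Z$ of pairs $(\ell,e)$, with $\ell$ a literal and $e\in\{0,1\}$, that has the following property.
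For every $(\ell,e)\in Z$ and every elementary inequality containing $\ell$, there is only one $v\in F$ with $v_\ell=e$, and $(\neg\ell',1-v_{\ell'})\in Z$ for all $\ell'\in L\setminus\{\ell\}$.

\begin{lem}\label{trap}
A domain that is linked and not clausal has no trap.
\end{lem}

\begin{proof}
Let $Z$ be a trap.
As $D$ is linked, every literal occurs in $Z$.
Take an elementary inequality with $|L|\geq3$, and for each $\ell\in L$ take any $e_\ell$ with $(\ell,e_\ell)\in Z$.
Put $y_\ell=z_\ell$ if $e_\ell=1$, and $y_\ell=1-z_\ell$ otherwise.
Each $y_\ell$ equals $1$ at exactly one vertex of $F$.
These vertices are distinct, since otherwise $y_\ell=y_{\ell'}$ on $F$ for some $\ell\neq\ell'$.
So they are the unit vectors in the coordinates $y$, and $F$ spans the hyperplane $\sum y_\ell=1$.
As all $a_\ell$ are positive, the $e_\ell$ have a common value $e$.
Up to scale, the inequality is
$$\sum_{\ell\in L}c_\ell\geq1\quad\text{if }e=1,\qquad\qquad\sum_{\ell\in L}c_\ell\geq|L|-1\quad\text{if }e=0,$$
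and the vertex with $v_\ell=e$ has all other coordinates equal to $1-e$.
When $|L|=2$, the last sentence holds for both values of $e$.

Thus $(\ell,e)\in Z$ implies $(\neg\ell',e)\in Z$ along every arc, and a single $e$ serves for all literals.
If $e=1$, Lemma~\ref{describe} shows that $D$ is clausal.
If $e=0$, any $d\in D$ makes at most one literal of each elementary inequality false.
The literals that are false in $d$ then form a nonempty proper set closed under arcs, so $D$ is not linked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{unan}]
\emph{Only if.}
In each case we build a continuous and independent FCAF that satisfies Fuzzy Consensus and is not a WAM.

Suppose that $D$ is not linked, and let $B$ be a nonempty proper set of literals closed under arcs.
When individuals $1$ and $2$ give $\ell$ the degrees $r$ and $s$, set
$$\alpha(\B c)_\ell=\begin{cases}
\min\{r,s\}&\text{if }\ell\in B,\ \neg\ell\notin B,\\
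\max\{r,s\}&\text{if }\ell\notin B,\ \neg\ell\in B,\\
r&\text{if }\ell,\neg\ell\in B,\\
s&\text{if }\ell,\neg\ell\notin B.
\end{cases}$$
The degrees of $\ell$ and $\neg\ell$ add up to one.
By Lemma~\ref{describe}, it is enough to check that the outcome dominates some individual's report on the literals $L$ of each elementary inequality.
If $L\cap B=\emptyset$, it dominates that of individual $2$.
Otherwise take $\ell\in L\cap B$, so that $\neg\ell'\in B$ for all other $\ell'\in L$.
If $\neg\ell\in B$, the outcome dominates the report of individual $1$.
If $\neg\ell\notin B$, no other $\ell'\in L$ lies in $B$, so they all receive the maximum.
The outcome then dominates the report of whoever attains the minimum at $\ell$.
This rule is crisp and non-dictatorial on crisp profiles, so it is not a WAM.

Suppose next that $D$ is clausal.
Let $M_\ell$ and $m_\ell$ be the largest and smallest degrees reported for $\ell$, and set\footnote{This is the plausibility transformation of \citet{cobb2006}, applied to the interval $[m_\ell,M_\ell]$.}
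$$\alpha(\B c)_\ell=\frac{M_\ell}{M_\ell+M_{\neg\ell}}=\frac{M_\ell}{1+M_\ell-m_\ell}\in[m_\ell,M_\ell].$$
Given a clause $L$, let $\omega$ be the largest value of $M_\ell-m_\ell$ on $L$, attained at $\ell^*$.
The individual who reports $m_{\ell^*}$ satisfies the clause, so $\sum_{\ell\in L}M_\ell-\omega\geq1$.
Hence $\sum_{\ell\in L}\alpha(\B c)_\ell\geq\sum_{\ell\in L}M_\ell/(1+\omega)\geq1$, and $\alpha$ is an FCAF.
It maps the degrees $(r,0,\ldots,0)$ to $r/(1+r)$, so it is not a WAM.

\medskip
\emph{If.}
Let $D$ be linked and not clausal.
By Lemma~\ref{describe}, some elementary inequality has at least three literals.
An independent and unanimous FCAF is given by functions $f_\ell:[0,1]^N\to[0,1]$ with $f_\ell(r\one)=r$ and $f_{\neg\ell}(\one-y)=1-f_\ell(y)$.
For each elementary inequality,
\begin{equation}\label{star}
\sum_{\ell\in L}a_\ell f_\ell(z^1_\ell,\ldots,z^n_\ell)\geq b\qquad\text{for all }z^1,\ldots,z^n\in F.
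\end{equation}
We show that the $f_\ell$ are linear near unanimous reports, and then extend this to $(0,1)^N$.

\emph{Step 1: a connected graph of states.}
A \emph{state} is a pair $\sigma=(\ell,r)$ with $0<r<1$, and its \emph{mirror} is $\bar\sigma=(\neg\ell,1-r)$.
For each elementary inequality, each $z\in F^\circ$, and distinct $\ell,\ell'\in L$, draw an arc
$$(\ell,z_\ell)\to(\neg\ell',1-z_{\ell'})\qquad\text{with factor }a_\ell/a_{\ell'}.$$
An arc $\sigma\to\tau$ with factor $\kappa$ has a mirror arc $\bar\tau\to\bar\sigma$ with factor $1/\kappa$.
We claim that this graph is strongly connected.

Fix a starting state, and let $I_\ell$ be the set of $r$ such that $(\ell,r)$ can be reached.
As $D$ is linked and $F^\circ$ projects onto $(0,1)$, every $I_\ell$ is nonempty, and if one of them is $(0,1)$ then all are.
Suppose that none is.
Let $Z$ consist of the pairs $(\ell,e)$ such that $e\in\{0,1\}$ lies in the closure of $I_\ell$.

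Take an elementary inequality with $|L|\geq3$, and let $Q$ be the projection of $F$ on two coordinates $\ell,\ell'$.
Then $F^\circ$ projects onto the interior of $Q$.
The section of this interior over any $r\in(0,1)$ is an interval with an endpoint at $0$ or $1$.
So $Z$ is nonempty.

Now take $(\ell,e)\in Z$ and any elementary inequality containing $\ell$.
If the face $\{z\in F:z_\ell=e\}$ had two vertices, they would differ at some $\ell'$, and the corresponding $Q$ would contain $\{e\}\times[0,1]$.
For each $r'\in(0,1)$, the point $(r,r')$ would be interior to $Q$ for all $r\in(0,1)$ close to $e$.
This would give $I_{\neg\ell'}=(0,1)$.
So the face is a single vertex $v$.
Approaching $v$ along a segment in $F^\circ$ shows that $(\neg\ell',1-v_{\ell'})\in Z$ for all $\ell'\in L\setminus\{\ell\}$.
Thus $Z$ is a trap, contrary to Lemma~\ref{trap}, and the claim follows.

\emph{Step 2: linearity near unanimous reports.}
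For $\sigma=(\ell,r)$ and small $u\in\mathbb R^N$, put $\varphi_\sigma(u)=f_\ell(r\one+u)-r$.
Then $\varphi_\sigma(0)=0$ and $\varphi_{\bar\sigma}(u)=-\varphi_\sigma(-u)$.
Given an elementary inequality and $z\in F^\circ$, put $\psi_\ell(u)=a_\ell\varphi_{(\ell,z_\ell)}(u/a_\ell)$.
By~\eqref{star},
\begin{equation}\label{local}
\sum_{\ell\in L}\psi_\ell(u_\ell)\geq0\qquad\text{for all small }u_\ell\in\mathbb R^N\text{ with }\sum_{\ell\in L}u_\ell=0.
\end{equation}
Take only two of the $u_\ell$ to be nonzero.
For every arc $\sigma\to\tau$ with factor $\kappa$, we obtain
\begin{equation}\label{arc}
\varphi_\sigma(u)\geq\varphi_\tau(\kappa u)/\kappa\qquad\text{for all small }u.
\end{equation}
By Step 1, there is a walk $A$ from $\sigma$ to $\bar\sigma$ that starts with this arc, and a walk $A'$ back.
Their mirrors $\bar A$ and $\bar A'$ also go from $\sigma$ to $\bar\sigma$ and back, with reciprocal factors.
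The factors along the closed walk $AA'\bar A\bar A'$ therefore multiply to $1$.
Chaining~\eqref{arc} along this walk starts and ends at $\varphi_\sigma(u)$.
So~\eqref{arc} is an equality for small $u$.

Now choose an elementary inequality with $|L|\geq3$.
We have just shown that $\psi_\ell(u)=-\psi_{\ell'}(-u)$ near $0$ for all $\ell\neq\ell'$.
With three or more literals, this forces all the $\psi_\ell$ to equal one odd function $\psi$ near $0$.
By~\eqref{local}, $\psi(u)+\psi(u')\geq\psi(u+u')$, and oddness gives the reverse inequality.
As $\psi$ is bounded, $\psi(u)=w\cdot u$ near $0$ for some $w\in\mathbb R^N$.
Equality in~\eqref{arc} and Step 1 give $\varphi_\sigma(u)=w\cdot u$ near $0$ for every state.
Unanimity gives $\sum_iw_i=1$.

\emph{Step 3: linearity on $(0,1)^N$.}
Fix $u\in[0,1]^N$.
For $r,s\in(0,1)$, define
$$H_\ell(r,s)=f_\ell(y)-w\cdot y,\qquad\text{where }y=r(\one-u)+su.$$
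Every $y\in(0,1)^N$ has this form for some $u,r,s$, so it suffices to show that $H=0$.
By Step 2, $H_\ell$ vanishes near each point $(r,r)$ with $0<r<1$.
Also $H_{\neg\ell}(1-r,1-s)=-H_\ell(r,s)$, and by~\eqref{star},
\begin{equation}\label{H}
\sum_{\ell\in L}a_\ell H_\ell(z_\ell,z'_\ell)\geq0\qquad\text{for all }z,z'\in F^\circ.
\end{equation}

Suppose that $H\neq0$.
Let
$$\rho(r,s)=\left|\log\frac r{1-r}-\log\frac s{1-s}\right|,$$
and let $R$ be the infimum of $\rho(r,s)$ over all $\ell,r,s$ with $H_\ell(r,s)\neq0$.
Call a sequence $(r_j,s_j)$ \emph{critical for $\ell$} if it converges in $[0,1]^2$, $H_\ell(r_j,s_j)<0$ for all $j$, and $\rho(r_j,s_j)\to R$.
Some literal has a critical sequence.
Since $\rho$ is bounded along such a sequence, its limit is $(0,0)$, $(1,1)$, or a point of $(0,1)^2$.

We first exclude a limit $(r,s)\in(0,1)^2$.
Here $r\neq s$ by Step 2, so $R=\rho(r,s)>0$.
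If $\{\ell,\ell'\}$ is the set of literals of an elementary inequality, then by~\eqref{H} the same sequence is critical for $\neg\ell'$.
As $D$ is linked, we may therefore assume that $\ell$ belongs to an elementary inequality with $|L|\geq3$.
For $e=0,1$, let $v^e$ be the average of the vertices of $F$ with $z_\ell=e$.
For $0<\xi<1$, the point $z(\xi)=(1-\xi)v^0+\xi v^1$ lies in $F^\circ$, and $z(\xi)_\ell=\xi$.

Any other coordinate $\beta(\xi)=z(\xi)_{\ell'}$ has a slope of absolute value $\theta<1$.
Otherwise $z_{\ell'}$ would equal $z_\ell$ or $1-z_\ell$ throughout $F$.
Since $\beta$ maps $[0,1]$ into itself,
$$\frac\theta{\beta(\xi)}+\frac\theta{1-\beta(\xi)}<\frac1\xi+\frac1{1-\xi},$$
and integration gives $\rho(\beta(r),\beta(s))<R$.
Apply~\eqref{H} to $z(r_j)$ and $z(s_j)$ with $j$ large.
The term of $\ell$ is negative and all others vanish, a contradiction.

Let $Z$ be the set of pairs $(\ell,e)$ such that a critical sequence for $\ell$ converges to $(e,e)$.
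We now know that $Z$ is nonempty, and we finish by showing that it is a trap.
Take $(\ell,e)\in Z$ with its sequence $(r_j,s_j)$, an elementary inequality containing $\ell$, another literal $\ell'\in L$, and any $v\in F$ with $v_\ell=e$.
Fix $z^\circ\in F^\circ$, and this time put $z(\lambda)=v+\lambda(z^\circ-v)$.
As $\lambda,\mu\downarrow0$, each $k\in L$ satisfies
\begin{equation}\label{asym}
\rho\big(z(\lambda)_k,z(\mu)_k\big)=\begin{cases}
|\log(\lambda/\mu)|+O(\lambda+\mu)&\text{if }v_k\in\{0,1\},\\
O(\lambda+\mu)&\text{otherwise.}
\end{cases}
\end{equation}
For large $j$, write $r_j=z(\lambda_j)_\ell$ and $s_j=z(\mu_j)_\ell$.
Then $\lambda_j,\mu_j\to0$ and $|\log(\lambda_j/\mu_j)|\to R$.
If $R=0$, set $\mu_j'=\lambda_j$.
If $R>0$, choose $\mu_j'$ between $\lambda_j$ and $\mu_j$ with
$$|\log(\lambda_j/\mu'_j)|=\min\big\{R,|\log(\lambda_j/\mu_j)|\big\}-\sqrt{\lambda_j+\mu_j}.$$
In both cases $\mu'_j/\mu_j\to1$.
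Moreover, $H_k(z(\lambda_j)_k,z(\mu'_j)_k)=0$ for all $k\in L$ and large $j$.
Indeed, the two arguments either are equal or, by~\eqref{asym}, are at distance less than $R$.

Obtain $z'_j$ from $z(\mu_j')$ by resetting coordinate $\ell$ to $s_j$, and adjusting coordinate $\ell'$ so as to stay in the hyperplane of $F$.
Both changes are $o(\mu_j')$, so
$$z'_j=v+\mu_j'\big(z^\circ+o(1)-v\big)\in F^\circ\qquad\text{for large }j.$$
Apply~\eqref{H} to $z(\lambda_j)$ and $z_j'$.
The term of $\ell$ is negative, and only the term of $\ell'$ can offset it.
So $H_{\neg\ell'}$ is negative at the pairs
$$\big(1-z(\lambda_j)_{\ell'},\ 1-(z'_j)_{\ell'}\big)\longrightarrow(1-v_{\ell'},\,1-v_{\ell'}).$$
By Step 2, this forces $v_{\ell'}\in\{0,1\}$.
The value of $\rho$ at these pairs is then $|\log(\lambda_j/\mu'_j)|+o(1)$, which tends to $R$.
Hence $(\neg\ell',1-v_{\ell'})\in Z$.
We have also shown that the convex set $\{v\in F:v_\ell=e\}$ contains only $0/1$ vectors, so it is a single point.
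Thus $Z$ is a trap, contrary to Lemma~\ref{trap}.

Therefore $f_\ell(y)=w\cdot y$ on $(0,1)^N$ for every $\ell$, and $w\geq0$ because $f_\ell\geq0$.
Continuity extends the formula to $[0,1]^N$.
\end{proof}

Continuity enters only in the last sentence.
Without it, an independent and unanimous FCAF on a linked, non-clausal domain still agrees with one fixed WAM at every object whose reported degrees all lie in $(0,1)$.
The next example shows that Theorem~\ref{unan} can force averaging even when there is no crisp impossibility.

\begin{exa}
Let $D$ be the set of partitions of at least four items into clusters.
The objects are the pairs of items, and the literal $[ij]$ says that $i$ and $j$ are together.
The common refinement of two partitions is a scheme of type (a), so Zero Unanimity does not force a WAM.

The minimal clauses $\{\neg[ij],\neg[ik],[jk]\}$ connect the positive literals among themselves, connect the negative ones among themselves, and give arcs from negative to positive literals.
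Consider also the inequality of \citet{grotschel1990}
$$c_{\neg[14]}+c_{\neg[24]}+c_{\neg[34]}+c_{[12]}+c_{[13]}+c_{[23]}\geq2.$$
It is elementary, since it is tight at the six affinely independent patterns in which item $4$ joins one or two of the items $1,2,3$ and the rest of them are alone.
It gives the arc $[12]\to\neg[13]$, so $D$ is linked.
The centre of the set of partitions that separate $1$, $2$, and $3$ violates it, so $D$ is not balanced, and hence not clausal.
Independence, Unanimity, and Continuity therefore characterize the WAMs on this domain.
\end{exa}

\subsection{Independence of the Conditions in Theorem~\ref{main}}

For each of the four types, we give a domain that has a scheme of that type and of no other.
We write a crisp classification as the string of its categories.

\begin{itemize}
\item \emph{Only (a).}
Let $p=2$, take two disjoint triples of objects, and require exactly one object of each triple in category $1$.
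Each triple can have its own dictator.
When three individuals choose different objects of a triple, majority gives category $1$ the total $0$ on that triple, and an even split gives $\frac32$.
Type (d) needs $p\geq3$.

\item \emph{Only (b).}
Let $D=\{111,222,333,123\}$.
Majority voting, with $x_j$ placed in category $j$ when all three reports differ, is a crisp scheme: three distinct members of $D$ always yield $123$.

Consider a crisp $2$-scheme.
At $(sss,ttt)$ its outcome is one of the two reports, so the individual who prevails at $(s,t)$ is the same for all objects.
This is also true of the outcomes at $(123,ttt)$ and $(sss,123)$, so that individual does not change with $s$ or with $t$.
Hence the scheme is dictatorial.

Suppose that a $3$-scheme gives a dissenter the degree $a$.
For $i\neq j$, the degree $c(x_j)_i$ is the weight of $iii$ in $c$.
The profiles formed by $123$ and two distinct constant strings then show that, when all three reports on $x_j$ differ, each category other than $j$ receives degree $a$.
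For $a=\frac13$ the scheme is the mean, which excludes (d).
The profile $(111,222,333)$ gives $3a\leq1$, which excludes (c).

\item \emph{Only (c).}
The surjections with $m=3$ and $p=2$ are path-connected and balanced.
By the proof of Theorem~\ref{two}, they have type (c) only.

\item \emph{Only (d).}
Place two of $x_1,\ldots,x_4$ in category $1$ and the other two in category $2$.
Place $x_5$ in category $1$, $2$, or $3$ according to whether none, one, or both of $x_1,x_2$ are in category $1$.
By Corollary~\ref{quota} and Step 3 in the proof of Theorem~\ref{main}, every scheme is linear on the first four objects.
This excludes (b) and (c).
It also excludes (a), since in a crisp outcome these objects determine $x_5$.

Now take the mean of three reports, but place $x_5$ entirely in category $2$ when the three reports on it differ.
In that case two of the reports are $22111$ and $11223$.
Replacing them by $12122$ and $21212$ gives a profile whose mean is the proposed outcome.
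So this is a hidden scheme.
\end{itemize}

\section{Final Remarks}\label{remarks}

Allowing mixtures always removes a dictatorship, because averaging is always feasible.
We have determined when Independence and Zero Unanimity leave no other option, and the answer is the same for every $n\geq2$.
On a domain with a crisp impossibility, any alternative to averaging implies that one of two schemes is feasible.
The first ignores the sizes of the two sides in a dispute, and the second departs from the mean only when all its reports on an object differ.

Three questions remain open.
For $p\geq3$, conditions (c) and (d) can be tested by linear programming, but we have no description of them as explicit as balancedness.
Theorem~\ref{unan} covers neither three or more categories nor the behaviour of discontinuous rules at degrees $0$ and $1$.
Finally, our sets of fuzzy classifications are convex hulls of crisp ones.
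Fractional quotas, and non-convex constraints such as that of \citet{alcantud2019}, would need further ideas.

\end{document}
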